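# APPROXIMATING THE LANDSCAPE OF A MAXIMUM OF QUADRATICS OVER A SPHERE WITH LOW DIMENSIONAL SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Park showed that a quadratic can be globally minimized over a sphere using subspaces built from the current point, the gradient, and an eigenvector for the smallest eigenvalue of the Hessian. We use the same ingredients to approximate the landscape of the maximum $F$ of $m$ quadratics on the unit sphere of $\mathbb{R}^n$, assuming that the Hessians and linear coefficients have norm at most one. For each $k$ and $0<\epsilon\le1$, we construct $(2m)^{C_k/\epsilon^2}$ subspaces of dimension at most $2k+2$ into whose union every $k$-parameter family of points can be deformed while $F$ increases by at most $\epsilon$. The constant $C_k$ depends only on $k$. Consequently, the number of valleys of depth $\epsilon$, and the Betti numbers of degree at most $k$ that survive a change of level by $\epsilon$, have bounds of the same form, independent of $n$. For fixed $k$ and $\epsilon$, these Betti numbers and the lowest path between two given points can be computed, up to an error $\epsilon$ in the levels, by a randomized algorithm using polynomially many real arithmetic operations and matrix diagonalizations. The order $\epsilon^{-2}$ of the exponent is optimal for the number of valleys when $\epsilon$ is small and $m\ge\epsilon^{-4}$.

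## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } F(\mathbf{x})=\max_{1\le i\le m}f_i(\mathbf{x})\quad\text{subject to } \mathbf{x}\in\mathbb{R}^n,\quad\|\mathbf{x}\|=1, \tag{1}$$

where

$$f_i(\mathbf{x})=\tfrac12\mathbf{x}^{\mathsf T}\mathbf{A}_i\mathbf{x}-\mathbf{b}_i^{\mathsf T}\mathbf{x}+d_i,\qquad\|\mathbf{A}_i\|\le1,\quad\|\mathbf{b}_i\|\le1. \tag{2}$$

The $\mathbf{A}_i$ are symmetric and may be indefinite, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The scaling (2) is assumed throughout. Let $\mathcal{B}$ be the unit sphere, and let

$$\mathcal{B}_t=\{\mathbf{x}\in\mathcal{B}:F(\mathbf{x})\le t\}.$$

The solution set of any system of quadratic inequalities on the sphere has the form $\mathcal{B}_0$, and $\mathcal{B}_\epsilon$ is obtained by relaxing each scaled inequality by $\epsilon$.

When $m=1$, (1) is the trust region subproblem, and its landscape is simple. In their analysis of the sequential subspace method (SSM) of [14], Hager and Park [15] proved that every nonoptimal point can be improved in the subspace spanned by the point, the gradient, and an eigenvector for the smallest eigenvalue of the Hessian. Martínez [17] proved that at most one local minimizer fails to be global. For general $m$, the problem is NP-hard, and the landscape can be complicated. The $2n$ inequalities $\pm x_j\le1/\sqrt n$ already leave $2^n$ isolated points. To understand a descent method in this setting, one needs to know how many valleys can trap it, and how high it must climb to pass from one to another.

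The $2^n$ points in this example become connected after a very small relaxation, so we count only features that survive a relaxation by $\epsilon$. A *valley of depth* $\epsilon$ is a connected component of some $\mathcal{B}_{t+\epsilon}$ on which the minimum of $F$ equals $t$. For $s\le t$, the *persistent Betti number* $\beta_j(s,t)$ is the rank of the map $H_j(\mathcal{B}_s)\to H_j(\mathcal{B}_t)$ induced by inclusion, with coefficients in $\mathbb{Z}_2$. Thus $\beta_0(s,t)$ is the number of components of $\mathcal{B}_t$ that meet $\mathcal{B}_s$.

We prove that, at accuracy $\epsilon$ and in homological degree at most $k$, the complexity of the landscape is polynomial in $m$ and does not depend on $n$. Theorem 1 gives $(2m)^{C_k/\epsilon^2}$ subspaces of dimension at most $2k+2$ into whose union every $k$-parameter family of points can be deformed, at a cost of $\epsilon$ in $F$. Here and below, $0<\epsilon\le1$, and $C_k$ is a constant that depends only on $k$ and may change between occurrences. The theorem has three consequences.

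(i) Between any two given points, one can compute a path on which the maximum of $F$ is within $\epsilon$ of the least possible (Theorem 2).

(ii) For $j\le k$, we have $\beta_j(t,t+\epsilon)\le(2m)^{C_k/\epsilon^2}$, and $\beta_j(s,t)$ can be computed up to a shift of $s$ and $t$ by $\epsilon$ when $t-s\ge2\epsilon$ (Theorem 3).

(iii) There are at most $(2m)^{C_0/\epsilon^2}$ valleys of depth $\epsilon$ (Corollary 1). For small $\epsilon$ and $m\ge\epsilon^{-4}$, there can be $m^{c/\epsilon^2}$ of them, where $c>0$ is an absolute constant (Theorem 4).

The computations take an expected $(2m)^{C_k/\epsilon^2}n^3$ operations, and their output is always correct. We work in real arithmetic, counting an elementary function or a Gaussian sample as one operation and the diagonalization of a symmetric matrix as $n^3$ operations. The constants are large, and no claim of practical efficiency is made.

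As in SSM, the subspaces are generated by moving along gradients and along eigenvectors for the smallest eigenvalues of a Lagrangian Hessian. These moves produce a tree of points $\mathbf{u}$ in the unit ball. Every $\mathbf{x}\in\mathcal{B}$ is associated with a node at which $\mathbf{x}-\mathbf{u}$ can be rotated into a fixed vector with little increase in any $f_i$. We then make these rotations compatible as $\mathbf{x}$ varies.

Earlier bounds on the topology of sets defined by quadratic inequalities are exponential in $n$ or in $m$. The sum of the Betti numbers is at most $O(m)^n$ by Milnor [18], and at most $n^{O(m)}$ by Barvinok [1]. For Lipschitz functions, the general estimate for the number of features that persist for an interval of length $\epsilon$ has order $\epsilon^{-n}$ [9]. Paths [7], low degree Betti numbers [2], and low degree persistent homology [4] of semialgebraic sets can be computed exactly in time exponential in $n$. For quadratic inequalities, Basu [3] computes a fixed number of the *highest* Betti numbers in polynomial time. Our results are approximate and concern the lowest ones, which govern connectivity and saddle points.

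Estimates independent of dimension are known for the question of whether an approximate solution exists. Gay et al. [13] obtain them for many bounded quadratic forms in the setting of quantum proofs, and Karnin et al. [16] find a hyperplane with margin $\theta$ from $m$ points in $m^{O(1/\theta^2)}$ trials. We also borrow several techniques: the energy argument of Frieze and Kannan [12], Gaussian rounding of semidefinite programs [19], and nested Rips complexes [8]. Related ideas appear in Eldan's decomposition of a measure into pieces of small covariance [10], in Subag's paths from the origin along Hessian eigenvectors [21], and in the recursive coverings of [2].

## 2. Construction of the subspaces

To treat the constraint in the same way as the $f_i$, put

$$f_0(\mathbf{x})=\tfrac12(\|\mathbf{x}\|^2-1),\qquad\mathbf{A}_0=\mathbf{I}.$$

By (2), $\|\nabla f_i(\mathbf{x})\|\le1+\|\mathbf{x}\|$ for $0\le i\le m$. Hence $F$ has Lipschitz constant 2 on the unit ball, and 3 on the ball of radius 2.

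In this section, we fix $0<\delta\le1/10$, an integer $M\ge2m+2$, and a set $\mathcal{G}$ of at most $M$ vectors, each of norm at most 2. The set $\mathcal{G}$ will hold the directions that a rotation must leave nearly unchanged. Define

$$\eta=\frac{\delta^2}{16\log(8M)},\qquad\gamma=\frac{\sqrt\eta}{2}.$$

Given $\mathbf{u}$ with $\|\mathbf{u}\|\le1$, let $\mathcal{C}(\mathbf{u})$ be the set of symmetric matrices $\mathbf{X}$ such that

$$\mathbf{0}\preceq\mathbf{X}\preceq\eta\mathbf{I},\qquad\big|\|\mathbf{u}\|^2+\operatorname{tr}\mathbf{X}-1\big|\le2\delta.$$

If $\mathcal{C}(\mathbf{u})$ is nonempty, the minimax theorem provides $\mathbf{X}\in\mathcal{C}(\mathbf{u})$ and multipliers $\mu_1,\dots,\mu_m\ge0$, with sum 1, such that

$$\max_{1\le i\le m}\Big[f_i(\mathbf{u})+\tfrac12\operatorname{tr}(\mathbf{A}_i\mathbf{X})\Big]\le\delta+\min_{\mathbf{Y}\in\mathcal{C}(\mathbf{u})}\sum_{i=1}^m\mu_i\Big[f_i(\mathbf{u})+\tfrac12\operatorname{tr}(\mathbf{A}_i\mathbf{Y})\Big]. \tag{3}$$

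The term $\delta$ allows an inexact solution. If $\mathcal{C}(\mathbf{u})$ is empty, take $\mathbf{X}=\mathbf{0}$ and any such multipliers. In either case, let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_n$ be orthonormal eigenvectors of $\mathbf{A}(\mu)=\sum_{i=1}^m\mu_i\mathbf{A}_i$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.

**Lemma 1.** *With probability at least $1/2$, a Gaussian vector $\boldsymbol\xi$ with mean $\mathbf{0}$ and covariance $\mathbf{X}$ satisfies*

$$|\mathbf{g}^{\mathsf T}\boldsymbol\xi|\le\delta\quad\text{for all }\mathbf{g}\in\mathcal{G}\cup\{\nabla f_i(\mathbf{u}):0\le i\le m\}, \tag{4}$$

$$|\boldsymbol\xi^{\mathsf T}\mathbf{A}_i\boldsymbol\xi-\operatorname{tr}(\mathbf{A}_i\mathbf{X})|\le\delta\quad\text{for }0\le i\le m. \tag{5}$$

*Proof.* There are at most $2M$ conditions, so it suffices to show that each fails with probability at most $1/(4M)$. Put $s=\log(8M)$. In (4), the variance of $\mathbf{g}^{\mathsf T}\boldsymbol\xi$ is at most $4\eta$. The failure probability is therefore at most $2e^{-\delta^2/(8\eta)}\le2e^{-s}=1/(4M)$.

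For (5), let $\mathbf{Q}=\mathbf{X}^{1/2}\mathbf{A}_i\mathbf{X}^{1/2}$ and $Z=\boldsymbol\xi^{\mathsf T}\mathbf{A}_i\boldsymbol\xi-\operatorname{tr}\mathbf{Q}$. Then $\|\mathbf{Q}\|\le\eta$, and the Frobenius norm satisfies $\|\mathbf{Q}\|_F^2\le\eta\operatorname{tr}\mathbf{X}\le2\eta$. Diagonalizing $\mathbf{Q}$ gives

$$\log\mathbb{E}\,e^{aZ}\le\frac{a^2\|\mathbf{Q}\|_F^2}{1-2|a|\,\|\mathbf{Q}\|}\quad\text{when }2|a|\,\|\mathbf{Q}\|<1.$$

By the Chernoff bound [6, Section 2.4], with probability at least $1-2e^{-s}$,

$$|Z|\le2\|\mathbf{Q}\|_F\sqrt s+2\|\mathbf{Q}\|s\le\delta/\sqrt2+\delta^2/8<\delta.\qquad\square$$

Fix a vector $\boldsymbol\xi$ satisfying (4) and (5). Taking $i=0$ in (5) shows that $\|\boldsymbol\xi\|\le2$. Hence

$$\mathcal{D}(\mathbf{u},\boldsymbol\xi)=\{\nabla f_i(\mathbf{u}),\ \mathbf{A}_i\boldsymbol\xi:0\le i\le m\}$$

consists of at most $2m+2$ vectors of norm at most 2. The *steps* at $\mathbf{u}$ are the following vectors:

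(a) $\pm\delta\mathbf{g}/\|\mathbf{g}\|$, where $\mathbf{g}$ is a nonzero element of $\mathcal{G}\cup\mathcal{D}(\mathbf{u},\boldsymbol\xi)$;

(b) $\gamma(y_1\boldsymbol\phi_1+\dots+y_r\boldsymbol\phi_r)$, where $1\le r\le n$, $\mathbf{y}\in\mathbb{Z}^r$, and $\|\mathbf{y}\|^2\ge r$.

We build a tree $\mathcal{T}(\mathcal{G})$ whose nodes are pairs $(\mathbf{u},\boldsymbol\xi)$ of this kind. The root has $\mathbf{u}=\mathbf{0}$. A step $\mathbf{w}$ at a node gives a child, located at the projection of $\mathbf{u}+\mathbf{w}$ onto the unit ball. The child is kept if the squared lengths of the steps leading to it from the root have sum at most 1.

**Lemma 2.** *The tree $\mathcal{T}(\mathcal{G})$ has at most $N=2(8M)^{256/\delta^2}$ nodes.*

*Proof.* Give a step $\mathbf{w}$ the weight $\exp(-16\|\mathbf{w}\|^2/\eta)$. At any node, the steps (a) have total weight at most $4M(8M)^{-256}\le1/4$. Since $16\gamma^2/\eta=4$, the steps (b) have total weight at most

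$$\sum_{r\ge1}\ \sum_{\mathbf{y}\in\mathbb{Z}^r,\ \|\mathbf{y}\|^2\ge r}e^{-4\|\mathbf{y}\|^2}\le\sum_{r\ge1}\Big(e^{-2}\sum_{y\in\mathbb{Z}}e^{-2y^2}\Big)^r\le\sum_{r\ge1}5^{-r}=\frac14.$$

Define the weight of a node as the product of the weights of the steps leading to it. The nodes of depth $l$ have total weight at most $2^{-l}$, and each node has weight at least $e^{-16/\eta}$. Thus there are at most $2e^{16/\eta}=N$ nodes. $\square$

**Lemma 3.** *For every $\mathbf{x}\in\mathcal{B}$, there is a node $(\mathbf{u},\boldsymbol\xi)$ of $\mathcal{T}(\mathcal{G})$ such that*

$$|\mathbf{g}^{\mathsf T}(\mathbf{x}-\mathbf{u})|\le2\delta\quad\text{for all }\mathbf{g}\in\mathcal{G}\cup\mathcal{D}(\mathbf{u},\boldsymbol\xi), \tag{6}$$

$$F(\mathbf{u}+\boldsymbol\xi)\le F(\mathbf{x})+5\delta,\qquad|f_0(\mathbf{u}+\boldsymbol\xi)|\le3\delta. \tag{7}$$

*Proof.* Start at the root. Whenever a step satisfies $\mathbf{w}^{\mathsf T}(\mathbf{x}-\mathbf{u})\ge\|\mathbf{w}\|^2$, move to the corresponding child. For such a step,

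$$\|\mathbf{x}-\mathbf{u}-\mathbf{w}\|^2\le\|\mathbf{x}-\mathbf{u}\|^2-\|\mathbf{w}\|^2,$$

and projection onto the ball does not increase the distance to $\mathbf{x}$. Since the initial distance is 1, the walk remains in the tree. It ends at a node where $\mathbf{z}=\mathbf{x}-\mathbf{u}$ satisfies

$$\mathbf{w}^{\mathsf T}\mathbf{z}<\|\mathbf{w}\|^2\quad\text{for every step }\mathbf{w}. \tag{8}$$

Applied to the steps (a), this gives $|\mathbf{g}^{\mathsf T}\mathbf{z}|\le\delta\|\mathbf{g}\|$, which implies (6). The choice $\mathbf{g}=\nabla f_0(\mathbf{u})=\mathbf{u}$ also yields

$$\big|\|\mathbf{u}\|^2+\|\mathbf{z}\|^2-1\big|=2|\mathbf{u}^{\mathsf T}\mathbf{z}|\le2\delta. \tag{9}$$

Write $\mathbf{z}=\sum_j\zeta_j\boldsymbol\phi_j$. We claim that

$$\zeta_1^2+\dots+\zeta_r^2\le\eta r\quad\text{for }1\le r\le n. \tag{10}$$

If (10) fails for some $r$, let $y_j$ be $\zeta_j/\gamma$ rounded toward zero, for $j\le r$. Then $\|\mathbf{y}\|\ge2\sqrt r-\sqrt r=\sqrt r$, so $\mathbf{y}$ defines a step of type (b). Since $y_j\zeta_j\ge\gamma y_j^2$, this step violates (8). The claim follows.

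Now define

$$S_r=\min\{\eta r,\|\mathbf{z}\|^2\},\qquad\mathbf{Y}=\sum_{j=1}^n(S_j-S_{j-1})\boldsymbol\phi_j\boldsymbol\phi_j^{\mathsf T}.$$

By (10), $\operatorname{tr}\mathbf{Y}=S_n=\|\mathbf{z}\|^2$. By (9), $\mathbf{Y}\in\mathcal{C}(\mathbf{u})$. In particular, $\mathcal{C}(\mathbf{u})$ is nonempty and (3) applies. Summation by parts and (10) give

$$\mathbf{z}^{\mathsf T}\mathbf{A}(\mu)\mathbf{z}-\operatorname{tr}(\mathbf{A}(\mu)\mathbf{Y})=\sum_{r=1}^{n-1}(\lambda_{r+1}-\lambda_r)\Big(S_r-\sum_{j=1}^r\zeta_j^2\Big)\ge0.$$

Hence the right side of (3) is at most

$$\delta+\sum_{i=1}^m\mu_i\Big[f_i(\mathbf{u})+\tfrac12\mathbf{z}^{\mathsf T}\mathbf{A}_i\mathbf{z}\Big]=\delta+\sum_{i=1}^m\mu_i\big[f_i(\mathbf{x})-\nabla f_i(\mathbf{u})^{\mathsf T}\mathbf{z}\big]\le F(\mathbf{x})+3\delta.$$

By (4) and (5), $f_i(\mathbf{u}+\boldsymbol\xi)$ differs from $f_i(\mathbf{u})+\frac12\operatorname{tr}(\mathbf{A}_i\mathbf{X})$ by at most $3\delta/2$, for $0\le i\le m$. For $i\ge1$, this proves the first inequality in (7). For $i=0$, it proves the second, because $\mathbf{X}\in\mathcal{C}(\mathbf{u})$. $\square$

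Each node can be computed with a few diagonalizations. A function with $d_i<\max_jd_j-3$ never attains the maximum in (1) and can be discarded at the outset. The payoffs in (3) then lie in an interval of bounded length. The minimum over $\mathbf{Y}$ is found by diagonalizing $\mathbf{A}(\mu)$, so the multiplicative weights method [11] achieves (3) with $O(\delta^{-2}\log(2m))$ diagonalizations. Conditions (4) and (5) can be checked directly, and on average they hold after at most two samples.

## 3. Deformation

For a node $(\mathbf{u},\boldsymbol\xi)$ and $0\le\theta\le1$, define the map

$$T_\theta(\mathbf{y})=\mathbf{u}+\theta(\mathbf{y}-\mathbf{u})+\bar\theta\boldsymbol\xi,\qquad\bar\theta=\sqrt{1-\theta^2}.$$

Thus $T_1$ is the identity, and $T_0$ is the constant $\mathbf{u}+\boldsymbol\xi$.

**Lemma 4.** *Suppose that $\Delta\ge\delta$ and $|\mathbf{g}^{\mathsf T}(\mathbf{y}-\mathbf{u})|\le\Delta$ for all $\mathbf{g}\in\mathcal{D}(\mathbf{u},\boldsymbol\xi)$. Then for $0\le i\le m$,*

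$$\big|f_i(T_\theta(\mathbf{y}))-\theta^2f_i(\mathbf{y})-\bar\theta^2f_i(\mathbf{u}+\boldsymbol\xi)\big|\le\Delta.$$

*Proof.* Put $\mathbf{z}=\mathbf{y}-\mathbf{u}$ and expand the three function values about $\mathbf{u}$. The expression inside the absolute value equals

$$(\theta-\theta^2)\nabla f_i(\mathbf{u})^{\mathsf T}\mathbf{z}+(\bar\theta-\bar\theta^2)\nabla f_i(\mathbf{u})^{\mathsf T}\boldsymbol\xi+\theta\bar\theta(\mathbf{A}_i\boldsymbol\xi)^{\mathsf T}\mathbf{z}.$$

The coefficients are nonnegative and at most $1/4$, $1/4$, and $1/2$. Each inner product is at most $\Delta$ in magnitude, by the hypothesis and (4). $\square$

**Theorem 1.** *Assume (2), and let $k\ge0$ and $0<\epsilon\le1$. There is a family $\mathcal{L}$ of at most $(2m)^{C_k/\epsilon^2}$ subspaces of $\mathbb{R}^n$, each of dimension at most $2k+2$, with the following property. If $K$ is a finite simplicial complex of dimension at most $k$ and $h_0:K\to\mathcal{B}$ is continuous, then $h_0$ extends to a homotopy $h_\tau:K\to\mathcal{B}$, $0\le\tau\le1$, such that for every $\omega\in K$:*

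(i) *$F(h_\tau(\omega))\le F(h_0(\omega))+\epsilon$ for all $\tau$;*

(ii) *for some $L\in\mathcal{L}$, we have $h_1(\omega)\in L$ and $h_\tau(\omega)\in\operatorname{span}\{h_0(\omega)\}+L$ for all $\tau$.*

*The family can be computed in an expected $(2m)^{C_k/\epsilon^2}n^3$ operations.*

*Proof.* We apply Section 2 with

$$M=2^{k+2}(m+1),\qquad\delta=\frac{\epsilon}{7(k+2)(k+6)}.$$

For each set $\mathcal{G}$ that occurs, we fix a single tree $\mathcal{T}(\mathcal{G})$.

A *labeling* of a complex of dimension at most $k$ assigns to each simplex $\sigma$ a node $(\mathbf{u}_\sigma,\boldsymbol\xi_\sigma)$ of $\mathcal{T}(\mathcal{G}_\sigma)$, where

$$\mathcal{G}_\sigma=\bigcup_{\sigma'\text{ a proper face of }\sigma}\mathcal{D}(\mathbf{u}_{\sigma'},\boldsymbol\xi_{\sigma'}).$$

For a vertex, $\mathcal{G}_\sigma$ is empty. Since $\sigma$ has fewer than $2^{k+1}$ faces, $\mathcal{G}_\sigma$ has at most $M$ elements, as required.

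Consider the simplex with vertices $0,\dots,k$, together with its faces. Choosing nodes in order of increasing dimension and using Lemma 2, we see that it has at most $N^{2^{k+1}}$ labelings. For each labeling, take the span of the vectors $\mathbf{u}_\sigma,\boldsymbol\xi_\sigma$ for

$$\sigma=\{0\},\ \{0,1\},\ \dots,\ \{0,\dots,k\}. \tag{11}$$

Let $\mathcal{L}$ be the family of these spans. The bounds on their dimension, their number, and the work follow from Section 2.

Given $h_0$, subdivide $K$ until the image of every simplex has diameter at most $\delta/2$. Choose a point $\mathbf{x}_\sigma\in h_0(\sigma)$ for each simplex $\sigma$. Label $K$ in order of increasing dimension, assigning to $\sigma$ the node of $\mathcal{T}(\mathcal{G}_\sigma)$ that Lemma 3 provides for $\mathbf{x}_\sigma$.

In the barycentric subdivision of $K$, let $\alpha_\sigma(\omega)$ be the coordinate of $\omega$ at the barycenter of $\sigma$. These functions are continuous and nonnegative, and their sum is 1. Put

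$$\theta_\sigma=1-\tau\min\{1,(k+1)\alpha_\sigma(\omega)\}.$$

List all the simplices of $K$ in a fixed order of nonincreasing dimension. Starting from $\mathbf{x}=h_0(\omega)$, apply in that order the maps $T_{\theta_\sigma}$ associated with their nodes, and call the result $\mathbf{y}$. This vector depends continuously on $(\omega,\tau)$, and it equals $\mathbf{x}$ when $\tau=0$. We show that $h_\tau(\omega)=\mathbf{y}/\|\mathbf{y}\|$ has the required properties.

Fix $\omega$ and $\tau$. The simplices with $\alpha_\sigma(\omega)>0$ form a chain $\sigma_1\supset\dots\supset\sigma_q$, where $q\le k+1$ and $\omega\in\sigma_1$. All other simplices contribute the identity map. Abbreviate the subscript $\sigma_j$ to $j$, and put $\mathcal{D}_j=\mathcal{D}(\mathbf{u}_j,\boldsymbol\xi_j)$. Then $\mathbf{y}=\mathbf{y}_q$, where

$$\mathbf{y}_0=\mathbf{x},\qquad\mathbf{y}_j=\mathbf{u}_j+\theta_j(\mathbf{y}_{j-1}-\mathbf{u}_j)+\bar\theta_j\boldsymbol\xi_j. \tag{12}$$

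Since $\|\mathbf{x}-\mathbf{x}_j\|\le\delta/2$, (6) and (7) imply that

$$|\mathbf{g}^{\mathsf T}(\mathbf{x}-\mathbf{u}_j)|\le3\delta\ \text{ for }\mathbf{g}\in\mathcal{G}_j\cup\mathcal{D}_j,\qquad F(\mathbf{u}_j+\boldsymbol\xi_j)\le F(\mathbf{x})+6\delta. \tag{13}$$

We next check that the first $j-1$ maps preserve the hypothesis of Lemma 4 for the $j$th. Let $\mathbf{g}\in\mathcal{D}_j$ and $1\le l<j$. Since $\sigma_j$ is a proper face of $\sigma_l$, we have $\mathbf{g}\in\mathcal{G}_l$. By (12),

$$\mathbf{g}^{\mathsf T}(\mathbf{y}_l-\mathbf{x})=\theta_l\,\mathbf{g}^{\mathsf T}(\mathbf{y}_{l-1}-\mathbf{x})+(1-\theta_l)\,\mathbf{g}^{\mathsf T}(\mathbf{u}_l-\mathbf{x})+\bar\theta_l\,\mathbf{g}^{\mathsf T}\boldsymbol\xi_l.$$

Using (4), (13), and induction on $l$, we obtain $|\mathbf{g}^{\mathsf T}(\mathbf{y}_l-\mathbf{x})|\le(l+3)\delta$ for $0\le l<j$. Another application of (13) gives

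$$|\mathbf{g}^{\mathsf T}(\mathbf{y}_{j-1}-\mathbf{u}_j)|\le(j+5)\delta\le\Delta,\qquad\Delta=(k+6)\delta.$$

Lemma 4, together with (7) and (13), now yields

$$F(\mathbf{y}_j)\le\max\{F(\mathbf{y}_{j-1}),F(\mathbf{x})+6\delta\}+\Delta,\qquad|f_0(\mathbf{y}_j)|\le\max\{|f_0(\mathbf{y}_{j-1})|,3\delta\}+\Delta.$$

Since $6\delta+(k+1)\Delta\le\epsilon/7$, it follows that $F(\mathbf{y})\le F(\mathbf{x})+\epsilon/7$ and $|f_0(\mathbf{y})|\le\epsilon/7$. Hence $\big|\|\mathbf{y}\|-1\big|\le2\epsilon/7$. In particular, $\mathbf{y}\ne\mathbf{0}$, and normalizing $\mathbf{y}$ changes $F$ by at most $6\epsilon/7$. This proves (i).

For (ii), number the vertices of $\sigma_1$ so that each $\sigma_j$ appears in the list (11). The labels on $\sigma_1$ and its faces extend to a labeling of the simplex with vertices $0,\dots,k$. Hence some $L\in\mathcal{L}$ contains all the $\mathbf{u}_j$ and $\boldsymbol\xi_j$. By (12), $\mathbf{y}\in\operatorname{span}\{\mathbf{x}\}+L$. At least one $\alpha_j(\omega)$ is at least $1/(k+1)$, and the corresponding $\theta_j$ vanishes when $\tau=1$. In that case, $\mathbf{y}_j=\mathbf{u}_j+\boldsymbol\xi_j$, and all later terms in (12) lie in $L$. $\square$

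When $k=0$, the theorem says that every point can be moved, within a subspace of dimension at most 3, into one of a fixed collection of subspaces of dimension at most 2. In particular, one of these contains a unit vector whose cost is within $\epsilon$ of the minimum in (1). The results of the next section require the theorem for continuous families of points.

## 4. Paths, valleys, and homology

A *$\rho$-net* of $Y\subset\mathcal{B}$ is a finite subset $P$ of $Y$ such that every point of $Y$ is at distance less than $\rho$ from $P$. If $\dim L\le d$, then normalized grid points give a $\rho$-net of $\mathcal{B}\cap L$ with at most $(C_d/\rho)^d$ elements.

We also use the following fact. If several unit vectors lie within distance $D\le1$ of a unit vector $\mathbf{x}$, then so does the normalization of any convex combination $\mathbf{v}$ of them. Indeed, $\mathbf{x}^{\mathsf T}\mathbf{v}\ge1-D^2/2>0$ and $\|\mathbf{v}\|\le1$.

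For $\mathbf{x},\mathbf{y}\in\mathcal{B}$ and $n\ge2$, let $\Lambda(\mathbf{x},\mathbf{y})$ be the mountain pass level: the infimum, over paths in $\mathcal{B}$ from $\mathbf{x}$ to $\mathbf{y}$, of the maximum of $F$ on the path.

**Theorem 2.** *Assume (2), and let $n\ge2$ and $0<\epsilon\le1$. Given $\mathbf{x},\mathbf{y}\in\mathcal{B}$, one can compute a path from $\mathbf{x}$ to $\mathbf{y}$ on which $F\le\Lambda(\mathbf{x},\mathbf{y})+\epsilon$. The path consists of at most $(2m)^{C_1/\epsilon^2}$ great circle arcs, and the expected number of operations is at most $(2m)^{C_1/\epsilon^2}n^3$.*

*Proof.* Take $\mathcal{L}$ from Theorem 1 with $k=1$ and accuracy $\epsilon/4$. Let $Y$ be the union of the sets $\mathcal{B}\cap(L+\operatorname{span}\{\mathbf{x},\mathbf{y}\})$ over $L\in\mathcal{L}$. Put $\rho=\epsilon/16$, and let $P$ be a $\rho$-net of $Y$ containing $\mathbf{x}$ and $\mathbf{y}$. Join two points of $P$ when their distance is at most $3\rho$. In this graph, we compute a simple path from $\mathbf{x}$ to $\mathbf{y}$ that minimizes the largest value of $F$ at its vertices, and we replace each edge by the short arc between its endpoints.

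To bound $F$ on the result, choose a path $h_0:[0,1]\to\mathcal{B}$ from $\mathbf{x}$ to $\mathbf{y}$ on which $F\le\Lambda+\epsilon/4$, and apply Theorem 1. Follow $h_\tau(0)$ for $0\le\tau\le1$, then $h_1$, and then $h_\tau(1)$ in reverse. This gives a path in $Y$ from $\mathbf{x}$ to $\mathbf{y}$ on which $F\le\Lambda+\epsilon/2$.

Sample this path so that consecutive points are within $\rho$, and move each interior sample to a nearest point of $P$. We obtain a walk in the graph whose vertices satisfy $F\le\Lambda+\epsilon/2+2\rho$. The computed path therefore exists and satisfies the same bound at its vertices. Every point of an arc is within $3\rho$ of a vertex, so $F\le\Lambda+\epsilon/2+8\rho=\Lambda+\epsilon$ along the arcs. $\square$

Thus, if two solutions of a system of quadratic inequalities are connected in $\mathcal{B}_0$, the algorithm connects them in $\mathcal{B}_\epsilon$.

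For higher homology, we use the triangulation theorem [5, Theorem 9.2.1]: a compact semialgebraic set is semialgebraically homeomorphic to a finite simplicial complex, and a given closed semialgebraic subset can be made a subcomplex.

**Theorem 3.** *Assume (2), and let $0\le j\le k$ and $0<\epsilon\le1$. For every $t$,*

$$\beta_j(t,t+\epsilon)\le(2m)^{C_k/\epsilon^2}. \tag{14}$$

*Moreover, given $s$ and $t$ with $t-s\ge2\epsilon$, one can compute, in an expected $(2m)^{C_k/\epsilon^2}n^3$ operations, an integer $r_j(s,t)$ such that*

$$\beta_j(s-\epsilon,t+\epsilon)\le r_j(s,t)\le\beta_j(s+\epsilon,t-\epsilon). \tag{15}$$

*Proof.* Put $\rho=\epsilon/9$, and take $\mathcal{L}$ from Theorem 1 for dimension $k+1$ and accuracy $\rho$. Let $Y$ be the union of the sets $\mathcal{B}\cap L$ over $L\in\mathcal{L}$, and let $P$ be a $\rho$-net of $Y$. Let $Y'$ be the union of the sets

$$\mathcal{B}\cap(L+\operatorname{span}\{\mathbf{p}_0,\dots,\mathbf{p}_k\}),\qquad L\in\mathcal{L},\quad\mathbf{p}_0,\dots,\mathbf{p}_k\in P,$$

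and let $P'\supset P$ be a $\rho$-net of $Y'$. Both nets can be chosen with at most $(2m)^{C_k/\epsilon^2}$ points.

Let $R_t$ be the abstract simplicial complex whose simplices are the subsets of $P\cap\mathcal{B}_t$ of diameter at most $2\rho$. Define $R'_t$ in the same way, using $P'$ and diameter $3\rho$. For $s\le t$, let $r_j(s,t)$ be the rank of the map $H_j(R_s)\to H_j(R'_t)$ induced by inclusion. It depends only on simplices of dimension at most $k+1$, so Gaussian elimination over $\mathbb{Z}_2$ computes it within the stated work.

We need maps between the complexes and the sphere. Let $\pi$ send a point of a simplex to the normalization of the corresponding convex combination of its vertices. By the fact noted above,

$$\pi(R_t)\subset\mathcal{B}_{t+4\rho},\qquad\pi(R'_t)\subset\mathcal{B}_{t+6\rho}.$$

In the other direction, give each $\mathbf{y}\in Y$ barycentric coordinates proportional to $\max\{0,\rho-\|\mathbf{y}-\mathbf{p}\|\}$, $\mathbf{p}\in P$. Do the same for $Y'$ and $P'$. This defines continuous maps

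$$\psi:Y\cap\mathcal{B}_t\to R_{t+2\rho},\qquad\psi':Y'\cap\mathcal{B}_t\to R'_{t+2\rho}.$$

Since $\|\pi\psi(\mathbf{y})-\mathbf{y}\|\le\rho$, normalized line segments give a homotopy in $\mathcal{B}_{t+2\rho}$ between $\pi\psi$ and the inclusion of $Y\cap\mathcal{B}_t$.

We first bound $r_j$ from below. Let $Z$ be the $j$-skeleton of a triangulation of $\mathcal{B}_{s-3\rho}$, so that $H_j(Z)\to H_j(\mathcal{B}_{s-3\rho})$ is onto. By Theorem 1, the inclusion of $Z$ is homotopic in $\mathcal{B}_{s-2\rho}$ to a map $h_1$ with values in $Y$. Hence the inclusion of $Z$ in $\mathcal{B}_{t+6\rho}$ is homotopic to the composition

$$Z\xrightarrow{\ \psi h_1\ }R_s\longrightarrow R'_t\xrightarrow{\ \pi\ }\mathcal{B}_{t+6\rho}.$$

It follows that

$$\beta_j(s-3\rho,t+6\rho)\le r_j(s,t)\quad\text{whenever }s\le t. \tag{16}$$

This implies the first inequality in (15). Since $r_j(s,s)\le|P|^{k+1}$ and $9\rho=\epsilon$, taking $s=t$ in (16) also proves (14).

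For the upper bound, let $t-s\ge2\epsilon$, and put $t'=t-3\rho$, so that $s+4\rho\le t'$. Let $K$ be the $j$-skeleton of $R_s$. Suppose that $z$ is a $j$-cycle of $K$ such that $\pi_*z$ vanishes in $H_j(\mathcal{B}_{t'})$. We show that $z$ vanishes in $H_j(R'_t)$.

The set $\pi(K)$ is compact and semialgebraic, of dimension at most $j$. Triangulate $\mathcal{B}_{t'}$ with $\pi(K)$ as a subcomplex, and let $Z$ now denote the $(j+1)$-skeleton. Then $\pi(K)\subset Z$, and $\pi_*z$ vanishes in $H_j(Z)$.

Apply Theorem 1 to the inclusion of $Z$ in $\mathcal{B}$, and put $W=Y'\cap\mathcal{B}_{t'+\rho}$. We have $h_1(Z)\subset W$. Each point of $\pi(K)$ lies in the span of at most $k+1$ points of $P$, so part (ii) of the theorem gives $h_\tau(\pi(K))\subset W$ for all $\tau$. Therefore

$$\pi_*z=(h_1)_*\pi_*z=0\quad\text{in }H_j(W).$$

Applying $\psi'$, we find that $(\psi'\pi)_*z$ vanishes in $H_j(R'_t)$.

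If $\omega$ lies in a simplex $\sigma$ of $K$, then the vertices of $\sigma$ are within $2\rho$ of $\pi(\omega)$. The vertices supporting $\psi'\pi(\omega)$ are within $\rho$ of $\pi(\omega)$. Together, these vertices have diameter at most $3\rho$ and span a simplex of $R'_t$. Thus $\psi'\pi$ is linearly homotopic to the inclusion of $K$ in $R'_t$, and $z$ vanishes in $H_j(R'_t)$.

Consequently, $r_j(s,t)$ is at most the rank of $\pi_*:H_j(R_s)\to H_j(\mathcal{B}_{t'})$. This map factors through $H_j(\mathcal{B}_{s+4\rho})$, so

$$r_j(s,t)\le\beta_j(s+4\rho,t-3\rho)\le\beta_j(s+\epsilon,t-\epsilon).\qquad\square$$

**Corollary 1.** *Under (2), for $0<\epsilon\le1$, the function $F$ has at most $(2m)^{C_0/\epsilon^2}$ valleys of depth $\epsilon$.*

*Proof.* The values of $F$ on $\mathcal{B}$ lie in an interval of length 4. Cover it by $\lceil8/\epsilon\rceil$ intervals of the form $[t-\epsilon/2,t]$, and choose a minimizer of $F$ in each valley.

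Suppose that two of these minimizers have values in the same interval and lie in the same component of $\mathcal{B}_{t+\epsilon/2}$. That component is contained in both valleys. Hence the two minimum values agree, and the valleys coincide. Each interval therefore accounts for at most $\beta_0(t,t+\epsilon/2)$ valleys, and (14) completes the proof. $\square$

The bound (14) and Corollary 1 also hold with the unit ball in place of the sphere. To see this, regard $F$ as a function on the sphere in $\mathbb{R}^{n+1}$ that ignores the last coordinate. Lifting to the upper hemisphere and projecting back shows that the persistent Betti numbers for the ball are at most those for this sphere. The same two maps preserve mountain pass levels, so projecting the path of Theorem 2 solves the path problem in the ball.

## 5. Sharpness

The independence of $n$ is special to quadratics. For the single cubic $F(\mathbf{x})=-\sum_jx_j^3$, we have $F(\mathbf{x})\ge-\max_jx_j$ on $\mathcal{B}$. The $n$ coordinate vectors, where $F=-1$, thus lie in different components of $\mathcal{B}_t$ for $-1\le t<-1/\sqrt2$.

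We now show that the exponent in Corollary 1 has the correct order, even when all the $f_i$ are affine. We use the following consequence of the existence of bipartite expanders, which underlies expander codes [20]. There are constants $D$ and $\alpha>0$ such that, for every sufficiently large even $n$, some $n/2$ by $n$ matrix $\mathbf{H}$ over $\mathbb{Z}_2$ has at most $D$ ones in each row and column and satisfies

$$|\mathbf{H}\mathbf{e}|\ge|\mathbf{e}|\quad\text{whenever }|\mathbf{e}|\le\alpha n. \tag{17}$$

Here $|\cdot|$ is the Hamming weight.

**Theorem 4.** *There are constants $c,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $m\ge\epsilon^{-4}$, then for some $n$ there are $m$ affine functions satisfying (2) for which*

$$\beta_0(0,\epsilon)\ge m^{c/\epsilon^2}.$$

*Their maximum has at least this many valleys of depth $\epsilon$.*

*Proof.* Let $\nu\in(0,1)$ be a small constant, to be chosen in terms of $D$ and $\alpha$. Put $q=\lfloor\nu^2/\epsilon^2\rfloor$, let $r$ be the largest integer with $(3/\nu)^{Dr}\le\sqrt m$, and take $n=2rq$. When $\epsilon_0$ is small enough, $\mathbf{H}$ exists and $rq$ is at least a positive constant times $\epsilon^{-2}\log m$.

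Say that $\mathbf{v}\in\{-1,1\}^n$ satisfies a row of $\mathbf{H}$ if the product of its entries over the support of that row is 1. A *codeword* satisfies every row. There are at least $2^{rq}$ codewords, and by (17), any two differ in more than $\alpha n$ positions.

Divide the rows into $q$ groups of $r$ rows each, and let $J_a$ be the union of the supports in group $a$. Then $|J_a|\le Dr$. Each coordinate lies in at most $D$ of these sets and, by (17), in at least one. Let $K_a$ be the convex hull of the restrictions of the codewords to $J_a$.

For each $a$, choose a $\nu$-net of the unit sphere of $\mathbb{R}^{J_a}$ with at most $(3/\nu)^{Dr}$ points. For each $\mathbf{w}$ in the net, include the function

$$\mathbf{x}\mapsto\mathbf{w}^{\mathsf T}\mathbf{x}_{J_a}-\frac1{\sqrt n}\max_{\mathbf{v}\in K_a}\mathbf{w}^{\mathsf T}\mathbf{v}.$$

There are at most $q\sqrt m\le m$ functions, and we repeat one if necessary to obtain exactly $m$. For every codeword $\mathbf{v}$, the point $\mathbf{v}/\sqrt n$ lies in $\mathcal{B}_0$.

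Let $\mathbf{x}\in\mathcal{B}_\epsilon$ and $\mathbf{y}=\sqrt n\,\mathbf{x}$. Approximating the unit normal that best separates $\mathbf{y}_{J_a}$ from $K_a$ by a point of the net gives

$$\operatorname{dist}(\mathbf{y}_{J_a},K_a)\le\epsilon\sqrt n+\nu\|\mathbf{y}_{J_a}\|+\nu\sqrt{|J_a|}.$$

Squaring and summing, we obtain

$$E:=\sum_{a=1}^q\operatorname{dist}(\mathbf{y}_{J_a},K_a)^2\le3q\epsilon^2n+6D\nu^2n\le9D\nu^2n.$$

We may assume that $9D\nu^2\le1$. In the rest of the proof, the constants in $O(\cdot)$ depend only on $D$.

The projection $\mathbf{y}'$ of $\mathbf{y}$ onto $[-1,1]^n$ satisfies $\|\mathbf{y}-\mathbf{y}'\|^2\le E$. Hence

$$\|\mathbf{y}\|_1\ge\|\mathbf{y}'\|^2\ge n-2\sqrt{En}.$$

If $\mathbf{s}\in\{-1,1\}^n$ is a vector of signs of $\mathbf{y}$, then

$$\|\mathbf{y}-\mathbf{s}\|^2=2n-2\|\mathbf{y}\|_1=O(\nu n). \tag{18}$$

Suppose that $\mathbf{s}$ violates a row in group $a$, with support $I$. Every $\mathbf{v}\in K_a$ then satisfies $\mathbf{s}_I^{\mathsf T}\mathbf{v}_I\le|I|-2$, so $\|\mathbf{s}_I-\mathbf{v}_I\|^2\ge4/D$. Since each coordinate occurs in at most $D$ rows, the total number $V$ of violated rows satisfies

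$$\frac{4V}{D^2}\le\sum_{a=1}^q\operatorname{dist}(\mathbf{s}_{J_a},K_a)^2\le2E+2D\|\mathbf{y}-\mathbf{s}\|^2=O(\nu n).$$

By (17), the Hamming distance from $\mathbf{s}$ to any codeword $\mathbf{v}$ is either at most $V$ or greater than $\alpha n$. Combining this with (18), we conclude that

$$\|\mathbf{x}-\mathbf{v}/\sqrt n\|=O(\sqrt\nu)\quad\text{or}\quad\|\mathbf{x}-\mathbf{v}/\sqrt n\|\ge2\sqrt\alpha-O(\sqrt\nu).$$

Choose $\nu$ small enough that neither alternative allows the distance $\sqrt\alpha$. The points of $\mathcal{B}_\epsilon$ at distance less than $\sqrt\alpha$ from $\mathbf{v}/\sqrt n$ then form a set that is both open and closed in $\mathcal{B}_\epsilon$. This set contains no other normalized codeword. Therefore $\beta_0(0,\epsilon)\ge2^{rq}\ge m^{c/\epsilon^2}$.

Finally, in each component of $\mathcal{B}_\epsilon$ that meets $\mathcal{B}_0$, the minimum $t$ of $F$ is at most 0. The component of $\mathcal{B}_{t+\epsilon}$ through a minimizer is a valley of depth $\epsilon$, and these valleys are distinct. $\square$
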